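# Equilibria of the Rumor Propagation Graphon Game: Every Horizon for Equal Forgetting Rates, Criteria and a Counterexample for Unequal Ones

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the graphon game of Liu and Dayanıklı, in which a rumor and the truth compete on a network and each agent chooses a bounded communication rate. A Nash equilibrium was known to exist under a short-time condition. We prove that if the rumor and the truth are forgotten at the same rate, then an equilibrium with time-continuous controls exists for every finite horizon and every graphon, with no smallness condition on the meeting intensities or the costs. For unequal rates we give two sufficient conditions. The first covers every horizon when, for instance, the policy is constant and there is no terminal penalty. The second does not involve the costs and is implied by the known short-time condition. Finally, for every pair of unequal rates we construct a game that has no equilibrium with time-continuous controls.

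## I. Introduction

Compartmental models of rumors go back to Daley and Kendall [1]. The Susceptible-Known-Infected-Removed (SKIR) model [2] adds people who spread the truth. Mean field games [3], [4] and graphon games [5], [6] make it possible to include individual decisions and a network in such models. Liu and Dayanıklı [7] did this for the SKIR model and described the Nash equilibria by a continuum of forward-backward ordinary differential equations (FBODEs).

Their main result [7, Theorem 3.3] states that this system has a solution if
$$
T\bar\beta\Big(\max\big\{\tfrac12(\bar\lambda_I+\bar A)^2,\ \bar\lambda_K\big\}+\tfrac12(1+\bar A)^2\Big)<1. \tag{1}
$$
Here $T$ is the horizon, $\bar\beta$ bounds the meeting intensities, $\bar A$ bounds the controls, and $\bar\lambda_I,\bar\lambda_K$ bound the policy. Their sequel [8, Theorem 2], which adds a regulator, has a short-time condition of the same kind.

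The restriction arises because agents interact through their controls. At each instant the aggregates solve a fixed point equation of their own, and (1) serves to make it a contraction. The general existence theorems for finite state graphon games in [6, Theorem 2.8] and, in discrete time, [9, Theorem 3.6] also assume such a contraction. For mean field games of controls, the usual alternative is a monotonicity assumption on the running cost [10]–[12]. In the SKIR game, however, the controls interact through the jump rates, and the sign of the interaction depends on the unknown value function.

We use a different structure. Suppose that every agent weakly prefers knowing the truth to believing the rumor. Then active rumor spreaders make truth spreaders quieter, while active truth spreaders make rumor spreaders more talkative. Since the graphon is symmetric, the two effects cancel in an energy estimate, however strong they are. The estimate is a version of the monotonicity argument for concave games [13], [14] and of the passivity argument for feedback loops [15]. As in [6], [7], we then apply Schauder's theorem. The new steps are to find this structure in the game and to prove the required ordering of the value function.

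We obtain three results. First, when each agent has equal forgetting rates, equilibria exist for all horizons and all bounded coefficients. This holds for the model of [7] and for the single-regulator model of [8], and it covers both experiments in [7]. Second, for the model of [7] with unequal rates, we give a condition on the policy that can hold for all horizons, and a cost-free condition that is implied by (1). Third, for any unequal rates, equilibria with time-continuous controls can fail to exist.

Section II describes the model and Section III states the results. Section IV contains the examples and Section V concludes. The detailed proofs are in the appendices.

## II. Model

**States.** An agent is uninformed ($S$), spreads the truth ($K$), spreads the rumor ($I$), or has lost interest ($R$). We write $E=\{S,K,I,R\}$.

**Transitions.** An agent who communicates at rate $\alpha\in A=[0,\bar A]$ and faces aggregates $z=(z_K,z_I)$ jumps according to
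$$
Q(t,\alpha,z)=\begin{pmatrix}
\cdots&\beta_S\alpha z_K+\psi(t)&\beta_S\alpha z_I&0\\
0&\cdots&\beta_K\alpha z_I&\mu_K\\
0&\beta_I\alpha z_K+\psi(t)&\cdots&\mu_I\\
\gamma&0&0&\cdots
\end{pmatrix}.
$$
The states are ordered $S,K,I,R$, and each row sums to zero. We call $\mu_K$ and $\mu_I$ the *forgetting rates*. If $\alpha=(\alpha_i)_{i\in E}$ is a vector, row $i$ uses $\alpha_i$.

**Costs.** The terminal cost is $c\,\mathbf 1_{\{i=I\}}$ and the running cost is
$$
f(t,i,\alpha)=\tfrac12(1-\alpha)^2-\big(\lambda_K(t)+\nu(t)\alpha\big)\mathbf 1_{\{i=K\}}+\tfrac\kappa2\big(\lambda_I(t)-\alpha\big)^2\mathbf 1_{\{i=I\}}.
$$
The model of [7] is the case $\kappa=1$, $\nu=\psi=\gamma=0$. We call it the **basic model**. The single-regulator model of [8] is the case $\kappa=\lambda_K=c=0$.

### A. Finite Player Model

With $N$ players, states $X^n_t$, controls $\alpha^n_t$ and symmetric weights $w_{ln}$, player $l$ faces the aggregates $\frac1N\sum_n w_{ln}\alpha^n_t\mathbf 1_{\{X^n_t=i\}}$ for $i=K,I$. This game motivates the continuum model, to which all our results refer.

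### B. Graphon Game Model

Agents are labeled by $x\in[0,1]$. A graphon is a symmetric Borel function $w:[0,1]^2\to[0,1]$. We set $(Wv)(x)=\int_0^1w(x,y)v(y)\,dy$ and write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2[0,1]$. The operator $W$ is compact and self-adjoint, and $|(Wv)(x)|\le\|v\|$ for every $x$.

A control is a Borel map $\sigma:[0,T]\to A^E$. A jointly Borel profile of controls $(\alpha^x)_x$ generates laws $p^x$ and aggregates $Z^x$ through
$$
\dot p^x=p^xQ^x(t,\alpha^x,Z^x),\qquad p^x(0)=p_0^x,\qquad Z_i(t)=W\big(\alpha_i(t)p_i(t)\big),\quad i=K,I. \tag{2}
$$
Let $J^x(\sigma;Z^x)$ be the expected total cost of agent $x$ when she uses $\sigma$ against $Z^x$.

**Definition 2.1.** The profile $\alpha$ is a *Nash equilibrium* if $J^x(\alpha^x;Z^x)\le J^x(\sigma;Z^x)$ for all $x$ and all controls $\sigma$. It is *time-continuous* if every $\alpha^x$ is continuous in $t$.

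## III. Main Theoretical Results

**Assumption 3.1.**

(i) $0<T<\infty$, $1\le\bar A<\infty$ and $\kappa\ge0$.

(ii) The coefficients $\beta_S,\beta_K,\beta_I,\mu_K,\mu_I,\gamma,c$ are bounded nonnegative Borel functions of $x$, with $\beta_i\le\bar\beta$. The initial law $p_0^x$ is Borel in $x$.

(iii) The functions $\lambda_I,\lambda_K,\nu,\psi$ are continuous on $[0,T]$, and the last three are nonnegative.

The condition $\bar A\ge1$ says that the natural communication rate is admissible. It is implicit in [7], where agents in state $R$ use that rate. We omit the label $x$ when no confusion can arise.

Let $\Pi$ be the projection onto $A$ and set $h_i(t,q)=\min_{\alpha\in A}\{f(t,i,\alpha)+\alpha q\}$. The minimizers $a_i(t,q)$ are
$$
a_S=a_R=\Pi(1-q),\qquad a_K=\Pi(1+\nu(t)-q),\qquad a_I=\Pi\Big(\frac{1+\kappa\lambda_I(t)-q}{1+\kappa}\Big).
$$
As functions of $q$, each $a_i$ is nonincreasing and $1$-Lipschitz, and each $h_i$ is nondecreasing and $\bar A$-Lipschitz. We have $m(t):=h_I(t,0)\ge0$ and $h_K(t,0)\le0$. In the basic model $h_K(t,0)=-\lambda_K(t)$.

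Define the *value gap* $D=u_I-u_K$, and put
$$
\begin{gathered}
q_S=\beta_S\big[Z_K(u_K-u_S)+Z_I(u_I-u_S)\big],\qquad q_R=0,\\
q_K=\beta_KZ_ID,\qquad q_I=-\beta_IZ_KD,\qquad \phi_i=a_i(t,q_i).
\end{gathered}\tag{3}
$$
The FBODE system is
$$
\begin{aligned}
-\dot u_S&=h_S(t,q_S)+\psi(u_K-u_S),\\
-\dot u_K&=h_K(t,q_K)+\mu_K(u_R-u_K),\\
-\dot u_I&=h_I(t,q_I)+\mu_I(u_R-u_I)-\psi D,\\
-\dot u_R&=\gamma(u_S-u_R),\qquad u_i(T)=c\,\mathbf 1_{\{i=I\}},
\end{aligned}\tag{4}
$$
$$
\dot p=pQ(t,\phi,Z),\qquad p(0)=p_0, \tag{5}
$$
$$
Z_i(t)=W\big(\phi_i(t)p_i(t)\big),\qquad i=K,I. \tag{6}
$$
A *solution* is a bounded Borel triple $(u,p,Z)$, with $Z$ valued in $A^2$ and $u,p$ differentiable in $t$, that satisfies (3)–(6) at every $(t,x)$. It is *continuous* if every $Z^x$ is continuous in $t$. In that case every $\phi^x$ is continuous as well.

In [7] and [8] the feedbacks are printed without $\Pi$, although the controls are restricted to $A$ and the existence proofs use this restriction. We read those systems with the projection. Without it, $\phi_K$ can be negative.

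The first result is the standard verification argument (compare [6, Theorem 2.6] and [7, Theorem 3.2]), together with the converse that we need.

**Theorem 3.2 (Characterization).** *Let Assumption 3.1 hold. If $(u,p,Z)$ is a solution, then $\phi$ is a Nash equilibrium and $u$ is the value function. Conversely, if a time-continuous Nash equilibrium exists, then (3)–(6) has a continuous solution.*

*Proof.* Fix $x$ and $Z^x$, and let $u$ solve (4), which is globally Lipschitz in $u$. Let $\sigma$ be a control with state law $\pi$. Differentiating $\sum_i\pi_iu_i$ and using the strong convexity of $f$ gives
$$
\begin{aligned}
J^x(\sigma;Z^x)-\sum_ip_{0,i}u_i(0)&=\int_0^T\sum_i\pi_i\big[f(t,i,\sigma_i)+\sigma_iq_i-h_i(t,q_i)\big]dt\\
&\ge\frac12\int_0^T\sum_i\pi_i(\sigma_i-\phi_i)^2dt .
\end{aligned}
$$
The bracket vanishes for $\sigma=\phi$. The same computation applies from any initial time and state, which proves the first claim.

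Now let $\alpha$ be a time-continuous equilibrium. Its aggregates are continuous in $t$ by dominated convergence, so $u$ is $C^1$ and $\phi$ is continuous in $t$. Optimality and the inequality above give $p_i\alpha_i=p_i\phi_i$ for all $t$, $x$ and $i$. The rates are affine in the control, so (2) becomes (5)–(6). ∎

To state the existence theorem, define for each agent
$$
\begin{gathered}
V(t)=\int_t^Te^{-\mu_K(s-t)}\lambda_K(s)\,ds,\qquad
U_K(t)=\int_t^Te^{-\mu_K(s-t)}\big(\tfrac12-\lambda_K(s)\big)ds,\\
U_I(t)=ce^{-\mu_I(T-t)}+\int_t^Te^{-\mu_I(s-t)}m(s)\,ds.
\end{gathered}
$$
These quantities do not involve the graphon, the meeting intensities or the initial laws.

**Theorem 3.3 (Existence of Nash).** *Let Assumption 3.1 hold and let $w$ be any graphon. Suppose that one of the following holds.*

**(a)** *$\mu_K^x=\mu_I^x$ for every $x$.*

**(b)** *The model is basic, and for all $t$ and $x$,*
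$$
(\mu_K-\mu_I)^+V(t)+(\mu_I-\mu_K)^+\min\{U_K(t),U_I(t)\}\le\lambda_K(t)+m(t). \tag{7}
$$

**(c)** *The model is basic, $\mu_K$ and $\mu_I$ do not depend on $x$, and*
$$
k\int_0^Te^{\rho s}ds\le1,\qquad\text{where }k=\bar\beta\bar A,\quad\rho=k(1+\bar A)-\min\{\mu_K,\mu_I\}. \tag{8}
$$

*Then (3)–(6) has a continuous solution with $u_K\le u_I$. In particular, a time-continuous Nash equilibrium exists.*

*Outline of the proof.* We replace $D$ by $D^+$ in $q_K$ and $q_I$. The symmetry of $w$ then makes (6) uniquely solvable, with Lipschitz dependence on $(D,p)$. Schauder's theorem gives a solution of this truncated system for all data. Finally, each of (a), (b), (c) forces $D\ge0$, so the truncation has no effect. The complete proof is in Appendix A.

**Corollary 3.4.** *Consider the basic model under Assumption 3.1.*

*(i) A time-continuous equilibrium exists for every horizon, every graphon and all meeting intensities if each agent satisfies one of the following:*

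1. *$\mu_K\ge\mu_I$ and $\lambda_K$ is nonincreasing;*
2. *$\mu_K\le\mu_I$ and $\lambda_K\ge\frac12$;*
3. *$\lambda_K,\lambda_I$ are constant and $(\mu_I-\mu_K)c\le\lambda_K+m$.*

*In particular, for a constant policy with $c=0$ or with $\lambda_K\ge\frac12$, the forgetting rates may be arbitrary.*

*(ii) If $\mu_K,\mu_I$ do not depend on $x$, as in [7, Theorem 3.3], then (1) implies (8). Hence Theorem 3.3 contains that result.*

*Proof.* (i) We check (7) for an agent with $\mu_K\ne\mu_I$. In case 1, $V(t)\le\lambda_K(t)/\mu_K$. In case 2, $U_K\le0$. In case 3 we may assume $\mu_I>\mu_K$, by case 1. Then $U_I$ is a convex combination of $c$ and $m/\mu_I$, so $(\mu_I-\mu_K)U_I\le\lambda_K+m$.

(ii) Since $\frac12\bar A^2+\frac12(1+\bar A)^2\ge\bar A(1+\bar A)$, condition (1) gives $Tk(1+\bar A)<1$. The left side of (8) is then at most $(e-1)/(1+\bar A)<1$. ∎

When the forgetting rates differ, some additional hypothesis is needed.

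**Theorem 3.5 (Nonexistence).** *Let $\mu_K\ne\mu_I$ be positive constants and let $\bar A\ge1$. There is a basic model with these parameters, satisfying Assumption 3.1, for which (3)–(6) has no solution. It therefore has no time-continuous Nash equilibrium. One can take $T=1$, $w\equiv1$, a single constant meeting intensity, and Lipschitz $\lambda_K,\lambda_I$.*

The example is given in Section IV and analyzed in Appendix B. Together, Theorems 3.3(a) and 3.5 give an exact criterion. For fixed positive constants $\mu_K,\mu_I$, the basic model has a time-continuous equilibrium for every choice of the other data in Assumption 3.1 **if and only if** $\mu_K=\mu_I$.

## IV. Examples

**Example 1: The experiments of [7] and [8].** The age-group experiment of [7] has $\bar\beta=0.75$ and $\lambda_K\ge1$. Condition (1) then requires $T<4/9$, whereas every mean forgetting time in that experiment exceeds $6$. Each group has $\mu_K=\mu_I$, so Theorem 3.3(a) gives an equilibrium for every $T$. The policies are constant and $c=0$, so by Corollary 3.4 this remains true for any other forgetting rates.

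The platform experiment of [7] has $\gamma=0.1$, which lies outside the existence theorem of that paper. It has equal forgetting rates, as does the single-regulator power-law simulation of [8]. Theorem 3.3(a) covers both for every $T$.

**Example 2: Two groups with unequal forgetting rates.** In the basic model take $T=1$, $w\equiv1$ and $\beta_S=\beta_K=\beta_I=\beta$. Set
$$
(c_0,g(t))=\begin{cases}(1,0)&\text{if }\mu_I>\mu_K,\\(0,t)&\text{if }\mu_I<\mu_K.\end{cases}
$$
For small $\eta>0$, the policy is
$$
\lambda_K=\eta g,\qquad\lambda_I=2\ell-1,\qquad\ell(t)=\min\{t/\eta^3,1\}.
$$
Thus $\lambda_I$ takes values in $[-1,1]$, which [7] permits. There are two groups, each of mass $\frac12$.

- Group 1 starts in $K$ and has $c=\eta^{-2}$.
- Group 2 starts in $K$ or $I$ with equal probabilities and has $c=\eta c_0$.

For large $\beta$ and small $\eta$, the two groups have value gaps of opposite signs near $t=0$. The truth spreaders of group 1 and the rumor spreaders of group 2 then silence each other. As $\ell$ rises, activity has to pass from the former to the latter, and Appendix B shows that it cannot do so continuously.

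## V. Conclusions and Future Work

**Conclusions.** With equal forgetting rates, the SKIR graphon game has a time-continuous equilibrium on every finite horizon. With unequal rates, the basic model has one under hypothesis (b) or (c) of Theorem 3.3, but not for all data.

**Future Work.** Theorem 3.5 does not exclude equilibria whose controls jump in time, and we do not know whether those always exist. We make no claim of uniqueness for the dynamic equilibrium. For the model of [8], we have treated only one regulator and equal forgetting rates.

## Appendix A. Detailed Proof of Theorem 3.3

The *truncated system* is (3)–(6) with $q_K$ and $q_I$ redefined as
$$
q_K=\beta_KZ_ID^+,\qquad q_I=-\beta_IZ_KD^+ .
$$
We use Schauder's theorem in the following form: a continuous map from a nonempty closed convex subset of a Banach space into itself has a fixed point if its image is relatively compact. Let $\omega$ be a common modulus of continuity of $\nu$ and $\lambda_I$.

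### Step 1: The aggregates at a fixed time

Fix $\Delta>0$. Consider data $\theta=(t,d,\pi_K,\pi_I)$, where $t\in[0,T]$ and $d,\pi_K,\pi_I$ are Borel functions of $x$ with $0\le d\le\Delta$ and $0\le\pi_i\le1$. Define, pointwise in $x$,
$$
F_\theta(z)=\pi_K\,a_K(t,\beta_Kdz),\qquad G_\theta(z)=\pi_I\,a_I(t,-\beta_Idz).
$$

**Lemma A.1.** *The equations $Z_K=WF_\theta(Z_I)$, $Z_I=WG_\theta(Z_K)$ have a unique Borel solution $\Gamma(\theta):[0,1]\to A^2$. There is $C=C(\bar\beta,\bar A,\Delta)$ such that*
$$
\sup_x|\Gamma(\theta)(x)-\Gamma(\theta')(x)|\le C\big(\omega(|t-t'|)+\|d-d'\|+\|\pi_K-\pi_K'\|+\|\pi_I-\pi_I'\|\big). \tag{9}
$$

*Proof.* The map $Z\mapsto(WF_\theta(Z_I),WG_\theta(Z_K))$ sends $L^2([0,1];A^2)$ continuously into itself. Its image is relatively compact because $W$ is compact, so it has a fixed point. The integrals defining $W$ give a version that solves the equations at every $x$.

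Let $Z$ and $Z'$ be any solutions for $\theta$ and $\theta'$. Put
$$
\begin{aligned}
\xi&=F_\theta(Z_I)-F_\theta(Z_I'),&\varepsilon_1&=F_\theta(Z_I')-F_{\theta'}(Z_I'),\\
\zeta&=G_\theta(Z_K)-G_\theta(Z_K'),&\varepsilon_2&=G_\theta(Z_K')-G_{\theta'}(Z_K').
\end{aligned}
$$
Then $Z_K-Z_K'=W(\xi+\varepsilon_1)$ and $Z_I-Z_I'=W(\zeta+\varepsilon_2)$.

At each $x$, the function $F_\theta$ is nonincreasing in $z$ and $G_\theta$ is nondecreasing in $z$. Both are $L$-Lipschitz with $L=\bar\beta\Delta$. Hence, pointwise,
$$
\xi^2\le-L\,\xi\,(Z_I-Z_I'),\qquad\zeta^2\le L\,\zeta\,(Z_K-Z_K').
$$
Integrate and add. The terms $\langle\zeta,W\xi\rangle$ and $-\langle\xi,W\zeta\rangle$ cancel because $W$ is self-adjoint. This leaves
$$
\|\xi\|^2+\|\zeta\|^2\le L\big(\langle\zeta,W\varepsilon_1\rangle-\langle\xi,W\varepsilon_2\rangle\big)\le L\,\|(\xi,\zeta)\|\,\|(\varepsilon_1,\varepsilon_2)\|.
$$
Therefore $\|(\xi,\zeta)\|\le L\|(\varepsilon_1,\varepsilon_2)\|$, and so
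$$
\sup_x|Z(x)-Z'(x)|\le(1+L)\|(\varepsilon_1,\varepsilon_2)\|.
$$
Taking $\theta=\theta'$ proves uniqueness. Finally,
$$
|\varepsilon_1|\le\bar A|\pi_K-\pi_K'|+\bar\beta\bar A|d-d'|+\omega(|t-t'|),
$$
and the same bound holds for $\varepsilon_2$ with $\pi_I$ in place of $\pi_K$. This gives (9). ∎

### Step 2: The truncated system

**Lemma A.2.** *Under Assumption 3.1 alone, the truncated system has a continuous solution.*

*Proof.* Let $\mathcal Z=L^2([0,T]\times[0,1];A^2)$, a closed convex subset of a Hilbert space. Given $Z\in\mathcal Z$, choose a Borel version with values in $A^2$.

For each $x$, the truncated equation (4) is globally Lipschitz in $u$ and its right side is bounded at $u=0$, uniformly in $t$, $x$ and $Z$. It therefore has a unique absolutely continuous solution, bounded uniformly in $x$ and $Z$. Choose $\Delta$, independent of $Z$, with $|D|\le\Delta$. Next solve the linear equation (5) with the truncated feedbacks. Its solution is a probability vector.

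By Picard iteration, $u$ and $p$ are jointly Borel. They are Lipschitz in $t$, uniformly in $x$ and $Z$. The right sides of (4) and (5) are Lipschitz in $(u,p,Z)$ on bounded sets, so Grönwall's inequality, applied first to $u$ and then to $p$, gives
$$
\sup_t\big|(u,p)^x(t)-(u',p')^x(t)\big|\le C\int_0^T|Z^x(s)-Z'^x(s)|\,ds. \tag{10}
$$

Define
$$
\Psi(Z)(t)=\Gamma\big(t,D^+(t),p_K(t),p_I(t)\big).
$$
By (9) and (10), the function $\Psi(Z)$ does not depend on the chosen version of $Z$, and $\sup_{t,x}|\Psi(Z)-\Psi(Z')|\le C\|Z-Z'\|_{L^2}$. Also by (9),
$$
\sup_x|\Psi(Z)^x(t)-\Psi(Z)^x(s)|\le C\big(\omega(|t-s|)+|t-s|\big), \tag{11}
$$
with $C$ independent of $Z$. In particular, $\Psi(Z)$ is jointly Borel, and $\Psi$ maps $\mathcal Z$ continuously into itself.

Since $W$ is compact, all the values $\Psi(Z)(t)$ lie in one compact subset of $L^2([0,1];\mathbb R^2)$. By (11) and the Arzelà–Ascoli theorem, $\Psi(\mathcal Z)$ is relatively compact in $C([0,T];L^2)$, and hence in $\mathcal Z$. So $\Psi$ has a fixed point $Z$.

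Take $\Psi(Z)$ as the version of $Z$ and compute $u,p$ from it. Then $Z=\Psi(Z)$ at every $(t,x)$, which is (6). By (11), $Z$ is continuous in $t$. Hence $u$ and $p$ are $C^1$ in $t$ and satisfy their equations everywhere. ∎

### Step 3: The sign of the gap under (a) or (b)

Take the solution from Lemma A.2. If $D\ge0$, it solves the original system, and Theorem 3.2 completes the proof.

Fix $x$. It suffices to show that $\dot D\le0$ wherever $D<0$. Indeed, suppose that $D(t_0)<0$. Since $D(T)=c\ge0$, there is a first zero of $D$ after $t_0$. But $D$ is nonincreasing up to that zero, which is impossible.

Wherever $D<0$, the truncation gives $q_K=q_I=0$. Under (a), at such times,
$$
-\dot D=m-h_K(t,0)-(\mu_K+\psi)D\ge0.
$$

Under (b) we have $u_R=0$. At all times $q_K\ge0\ge q_I$, so
$$
-\lambda_K\le h_K(t,q_K)\le\tfrac12-\lambda_K,\qquad h_I(t,q_I)\le m,
$$
where the upper bound on $h_K$ comes from testing $\alpha=0$. Integrating (4) gives $-V\le u_K\le U_K$ and $u_I\le U_I$. Wherever $D<0$,
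$$
-\dot D=m+\lambda_K-(\mu_Iu_I-\mu_Ku_K).
$$
Moreover,
$$
\mu_Iu_I-\mu_Ku_K=\mu_ID+(\mu_I-\mu_K)u_K=\mu_KD+(\mu_I-\mu_K)u_I .
$$
When $D<0$, this quantity is at most $(\mu_K-\mu_I)V$ if $\mu_K\ge\mu_I$, and at most $(\mu_I-\mu_K)\min\{U_K,U_I\}$ otherwise. So (7) gives $-\dot D\ge0$.

### Step 4: The sign of the gap under (c)

The idea is that a state which is forgotten quickly is also thinly populated, so few agents are converted to it.

Let $P_i(t)=\int_0^1p_i^x(t)\,dx$. In the truncated basic model $\phi_K\le1$, so $Z_K\le P_K$ and $Z_I\le\bar AP_I$. Every jump rate into a state $i\in\{K,I\}$ is thus at most $k\bar AP_i$. Hence
$$
\dot P_i\le(k\bar A-\mu_i)P_i. \tag{12}
$$

Fix $x$. For $q\ge0$ we have $0\le h_K(t,q)+\lambda_K\le q$, by testing $\alpha=1$, and $0\le m-h_I(t,-q)\le\bar Aq$. We can therefore write
$$
h_K(t,q_K)=-\lambda_K+r_KD,\qquad h_I(t,q_I)=m-r_ID,
$$
where $r_K,r_I$ are measurable, vanish when $D\le0$, and satisfy $0\le r_K\le kP_I$ and $0\le r_I\le kP_K$.

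With these coefficients fixed, consider the linear system
$$
-\dot v_i=r_i(v_j-v_i)-\mu_iv_i+s_i,\qquad\{i,j\}=\{K,I\}. \tag{13}
$$

*Claim.* Suppose that the source and the terminal value are nonnegative in component $i$ and zero in component $j$. Then $v_j\le v_i$.

The off-diagonal coefficients of (13) are nonnegative, so $v\ge0$. Consequently, almost everywhere,
$$
-\dot v_i\ge-(k+\mu_i)v_i,\qquad-\dot v_j\le kP_iv_i-\mu_jv_j .
$$
Let $y(t)=k\int_0^{T-t}e^{\rho s}ds$. Then $-\dot y=k+\rho y$, and $0\le y\le1$ by (8). Set $\chi=yP_iv_i-v_j$, so that $\chi(T)=0$. Using (12),
$$
\begin{aligned}
-\dot\chi&\ge P_iv_i\big[k+\rho y+(\mu_i-k\bar A)y-(k+\mu_i)y-k\big]+\mu_jv_j\\
&=-\min\{\mu_K,\mu_I\}\,yP_iv_i+\mu_jv_j\\
&\ge-\mu_j\chi .
\end{aligned}
$$
Thus $e^{-\mu_jt}\chi$ is nonincreasing, so $\chi\ge0$. This gives $v_j\le yP_iv_i\le v_i$ and proves the claim.

By linearity, $(u_K,u_I)=v-\tilde v$ for two solutions of (13). Here $v$ has source $m$ and terminal value $c$ in component $I$, while $\tilde v$ has source $\lambda_K$ in component $K$, and all other data are zero. The claim gives
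$$
D=(v_I-v_K)+(\tilde v_K-\tilde v_I)\ge0.
$$
This completes the proof of Theorem 3.3. ∎

## Appendix B. Detailed Proof of Theorem 3.5

We use Example 2, choosing first $\beta$ and then $\eta$.

### Step 1: Choice of $\beta$

Let $\pi_i(t)=\frac12e^{-\mu_it}$ for $i=K,I$, and let $n=\pi_K+\pi_I$. Consider the linear system
$$
-\dot v_K=-g+\tfrac\beta2\pi_Id-\mu_Kv_K,\qquad-\dot v_I=-\tfrac\beta2\pi_Kd-\mu_Iv_I,\qquad d=v_I-v_K, \tag{14}
$$
with $v_K(1)=0$ and $v_I(1)=c_0$. The function $M=\pi_Kv_K+\pi_Iv_I$ satisfies $\dot M=\pi_Kg$. So
$$
M(t)=c_0\pi_I(1)-\int_t^1\pi_Kg\,ds,
$$
which does not depend on $\beta$. Substituting $v_K=(M-\pi_Id)/n$ into (14) gives
$$
-\dot d=H-\Big(\frac{\beta n}2+\frac{\mu_I\pi_K+\mu_K\pi_I}{n}\Big)d,\qquad H=g-(\mu_I-\mu_K)\frac Mn .
$$
In both cases of Example 2, $g(0)=0$ and $M(0)$ has the sign of $\mu_I-\mu_K$. Hence $H(0)<0$.

Let $B(t)$ be the integral over $[0,t]$ of the coefficient in large parentheses. Then
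$$
d(0)=c_0e^{-B(1)}+\int_0^1e^{-B(t)}H(t)\,dt.
$$
Since $n(0)=1$ and $n$ is bounded below by a positive constant, the substitution $t=\tau/\beta$ and dominated convergence give $\beta d(0)\to2H(0)$ as $\beta\to\infty$. Fix $\beta$ such that $\delta:=-d(0)>0$.

### Step 2: Estimates for any solution

Suppose that (3)–(6) has a solution for some small $\eta$. Below, $C$ and the constants in $O(\cdot)$ depend only on $\beta,\bar A,\mu_K,\mu_I$.

Since $w\equiv1$, all agents face the same aggregates. By uniqueness for (4) and (5), the pair $(u,p)$ is constant on each group. We mark the groups by superscripts $(1)$ and $(2)$. The state $S$ is never occupied, and $u_R=0$.

We have $|h_K(t,q)+\lambda_K|\le\bar A|q|$ and $|h_I(t,q)-m|\le\bar A|q|$. Also $0\le m\le1$, and $m=0$ on $[\eta^3,1]$. Grönwall's inequality therefore gives
$$
u_i^{(2)}=O(\eta),\qquad u_i^{(1)}=O(\eta^{-2}),\qquad i=K,I.
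$$

Under any control, an agent in $I$ stays there until time $1$ with probability at least $e^{-\beta\bar A^2-\mu_I}$. The running cost is at least $-\eta$. Since $u$ is the value function, it follows that $u_I^{(1)}\ge\eta^{-2}e^{-\beta\bar A^2-\mu_I}-\eta$. On the other hand, $h_K\le\frac12$ gives $u_K^{(1)}\le\frac12$. For small $\eta$ we obtain
$$
C^{-1}\eta^{-2}\le D^{(1)}\le C\eta^{-2}\quad\text{on }[0,1]. \tag{15}
$$

Now consider $[\eta^3,1]$, where $\lambda_I=1$. There $\phi_K^{(2)}$ and $\phi_I^{(2)}$ equal $1+O(\eta)$. The survival bound above gives $p_I^{(2)}\ge C^{-1}$, so $Z_I\ge C^{-1}$. By (15), $\phi_K^{(1)}=0$ on this interval. Group 1 can thus enter $I$ only before time $\eta^3$, and $p_I^{(1)}=O(\eta^3)$ on all of $[0,1]$.

It follows that $Z_i=\frac12p_i^{(2)}+O(\eta)$ on $[\eta^3,1]$. The net flow from $K$ to $I$ in group 2 is then
$$
\beta\big(\phi_K^{(2)}Z_Ip_K^{(2)}-\phi_I^{(2)}Z_Kp_I^{(2)}\big)=O(\eta).
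$$
Since $p_i^{(2)}(\eta^3)=\frac12+O(\eta^3)$, equation (5) gives $p_i^{(2)}=\pi_i+O(\eta)$. Hence $Z_i=\frac12\pi_i+O(\eta)$ on $[\eta^3,1]$.

On the same interval, $h_K(t,q)=-\eta g+q+O(q^2)$ and $h_I(t,q)=q+O(q^2)$. So $\eta^{-1}(u_K^{(2)},u_I^{(2)})$ satisfies (14) there up to errors $O(\eta)$, with the same terminal values. Grönwall's inequality gives $D^{(2)}=\eta d+O(\eta^2)$ on $[\eta^3,1]$. On $[0,\eta^3]$ both $\dot D^{(2)}$ and $\dot d$ are $O(1)$. Therefore
$$
D^{(2)}=-\delta\eta+O(\eta^2)<0\quad\text{on }[0,\eta^3]. \tag{16}
$$

### Step 3: The initial interval

On $[0,\eta^3]$ write $a=\phi_K^{(1)}$ and $b=\phi_I^{(2)}$. The laws are within $O(\eta^3)$ of their initial values, and $\phi_K^{(2)}=1+O(\eta)$. Hence
$$
Z_K=\tfrac a2+\tfrac14+O(\eta),\qquad Z_I=\tfrac b4+O(\eta^3).
$$
By (15) and (16), the upper constraint is not binding for $a$ or $b$, and
$$
a=\big(1-\beta D^{(1)}Z_I\big)^+,\qquad b=\Big(\ell-\tfrac{\beta\delta\eta}{8}(2a+1)+O(\eta^2)\Big)^+. \tag{17}
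$$
In particular, $b(0)=0$ and $b(\eta^3)=1+O(\eta)$.

Completing the square gives $h_I(t,q_I^{(2)})=\frac12(1+\lambda_I^2)-b^2$. By (4), $b^2$ is then the sum of $\dot u_I^{(2)}$ and a continuous function, so it is a derivative. By Darboux's theorem, $b^2$ has the intermediate value property. Hence there are times $0<t_1<t_2<\eta^3$ with
$$
b(t_1)=\eta^3,\qquad b(t_2)=\eta^{3/2}.
$$

At $t_1$ we have $Z_I=O(\eta^3)$, so (15) gives $a(t_1)=1+O(\eta)$. At $t_2$ we have $\beta D^{(1)}Z_I\ge C^{-1}\eta^{-1/2}>1$, so $a(t_2)=0$. Since $b$ is positive at both times, (17) yields
$$
\ell(t_1)=\tfrac38\beta\delta\eta+O(\eta^2),\qquad\ell(t_2)=\tfrac18\beta\delta\eta+O(\eta^{3/2}).
$$
For small $\eta$ this gives $\ell(t_2)<\ell(t_1)$, although $\ell$ is nondecreasing. So (3)–(6) has no solution. By Theorem 3.2, there is no time-continuous Nash equilibrium. ∎
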